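# Uniqueness rules out improvement in spectral thresholding for matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaïffas and Lecué proposed to complete a low-rank matrix by solving a fixed-point equation for a weighted soft-thresholding operator. They stated that the solution is unique, and observed that it recovers twice the rank that nuclear norm minimization does. We ask whether any spectral thresholding rule can have both properties in high dimension, and we show that none can. First, their equation is not uniquely solvable, and every rule whose equation is uniquely solvable produces a completion that minimizes a convex weighted nuclear norm. Second, such norms do not move the phase transition. Take any set of $m\le n^2/2$ entries of an $n\times n$ matrix with random singular vectors and distinct nonzero singular values. The best rule, even if chosen with knowledge of the matrix, increases the recoverable rank by at most $(m/n)^{3/4}$, up to logarithmic terms.

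## 1 Introduction

Matrix completion is the reconstruction of a low-rank matrix from some of its entries. The reference method is nuclear norm minimization (NNM) [1]. In penalized form, it amounts to a fixed-point equation in which all singular values are soft-thresholded at the same level.

Gaïffas and Lecué [9] modified this equation so that large singular values are shrunk less than small ones. The associated penalty is no longer convex. They argued that their estimator, called weighted spectral soft-thresholding (WSST), is nevertheless the only solution of its equation. In their simulations, with 30% of a $500\times500$ matrix observed, it raised the recoverable rank from 35 to 70.

This suggests a general question: *can a spectral thresholding equation be uniquely solvable and still recover substantially more than the nuclear norm?* In Section 2 we show that WSST is not such an equation, and we derive a geometric consequence of unique solvability. In Section 3 we deduce that the answer is no. Earlier work is discussed in each section, and the proofs are in Section 4.

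## 2 Uniquely solvable thresholding equations

Let $A_0\in\mathbb R^{n\times n}$ be observed on a set $\Omega$ of $m$ entries, called the mask. We assume throughout that $1\le m\le n^2/2$. The projection $\mathcal P_\Omega$ sets the unobserved entries to zero, and $\mathcal P_\Omega^\perp=\mathrm{Id}-\mathcal P_\Omega$. We put $K=\ker\mathcal P_\Omega$ and call the elements of $A_0+K$ the *completions* of $A_0$.

The singular values of $A$ form a vector $\sigma(A)$ in $\mathcal D=\{z\in\mathbb R^n:z_1\ge\dots\ge z_n\ge0\}$. The nuclear, Frobenius and operator norms are $\|A\|_1$, $\|A\|_2$ and $\|A\|$, and $|x|_2$ is the Euclidean norm of a vector. NNM *recovers* $A_0$ when $A_0$ is the only completion of smallest nuclear norm.

A *rule* is any map $\phi:\mathcal D\to\mathbb R^n$ with $0\le\phi_j(z)\le z_j$. Given a singular value decomposition (SVD) $Z=U\operatorname{diag}(z)V^\top$, put $S_\phi(Z)=U\operatorname{diag}(\phi(z))V^\top$. For $\tau>0$ we consider
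$$A=\frac1{1+\tau}\,S_\phi\big(\mathcal P_\Omega^\perp(A)+\mathcal P_\Omega(A_0)\big).\tag{2.1}$$
When singular values are repeated, we call $A$ a solution if (2.1) holds for some choice of SVD.

WSST is the case $\phi_j(z)=(z_j-\lambda/w_j)_+$, where $\lambda>0$, $w\in\mathcal D$ and $\lambda/0=\infty$. This operator and its nonconvex relatives have been widely studied; see [5, 13, 15]. For gradient maps, the link between non-expansiveness and convexity of the penalty goes back to Moreau [17]. Our main hypothesis will involve neither a penalty nor a Lipschitz bound.

A *transversal* is a set of $n$ entries in distinct rows and columns. A uniformly random mask with $m\ge2n\log n$ contains one with probability tending to one [8].

### 2.1 The weighted estimator is not unique

Theorem 4 of [9] states that the WSST equation has exactly one solution for every $\tau>0$ and every $A_0$. This is not correct. Take $n=2$, observe the diagonal of $A_0=9I$, and let $\tau=1$, $\lambda=4$, $w=(2,1)$. Both matrices
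$$\begin{pmatrix}3&1\\1&3\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}3&-1\\-1&3\end{pmatrix}$$
solve (2.1): the argument of $S_\phi$ has singular values $(10,8)$, which the right-hand side sends to $(4,2)$.

The gap is in Proposition 3 of [9], which asserts non-expansiveness. Its proof applies von Neumann's trace inequality to the numbers $\min(\sigma_j,\lambda/w_j)$, which need not be in decreasing order.

The next proposition shows that the failure is general. It also shows that some of the solutions are very good.

**Proposition 1.**

1. *Suppose that $\Omega$ contains a transversal and that $w$ is not constant. For all $\lambda,\tau>0$, there is a non-empty open set of matrices $A_0$ for which the WSST equation has two distinct solutions, both attracting for the fixed-point iteration.*
2. *Suppose that $A_0$ has rank $r$ and no other completion of rank at most $r$. With $w=\sigma(A_0)$ and $\tau=\lambda\to0$, the WSST equation has solutions converging to $A_0$.*

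### 2.2 What uniqueness implies

One may hope to keep the second property and remove the first by changing the rule. We say that $(\phi,\tau)$ is *well-posed* on $\Omega$ if at least one of the following holds.

- **(U1)** For every $\tau'>0$ in place of $\tau$, and every $A_0$, equation (2.1) has at most one solution.
- **(U2)** The rule is continuous and vanishes near $0$. For the given $\tau$ and every $A_0$, there is at most one solution.
- **(U3)** The rule takes values in $\mathcal D$ and is the gradient of a $C^1$ function on $\mathcal D$. For every $\tau'>0$, there is at most one solution for a dense set of matrices $A_0$.

Condition (U1) is the uniqueness property claimed in [9]. It assumes no regularity, and it holds whenever $S_\phi$ is non-expansive. The other two conditions show that, for regular rules, uniqueness for a single $\tau$ or for generic data is already enough.

Define
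$$\mathcal R_\Omega=\Big\{Z:\ \langle Y,Z\rangle=\sum_j\sigma_j(Y)\sigma_j(Z)\ \text{ for some }Y\ne0\text{ supported on }\Omega\Big\}.$$
This set is closed, since $Y$ can be normalized. By von Neumann's inequality, such a $Z$ minimizes the norm $\sum_j\sigma_j(Y)\sigma_j(\cdot)$ among its completions. This norm penalizes large singular values at least as much as small ones, which is the reverse of what reweighting intends.

Conversely, suppose that $Z\neq0$ minimizes some orthogonally invariant norm among its completions. Then a nonzero subgradient $Y$ at $Z$ is supported on $\Omega$. Invariance makes $Z$ a maximizer of $\langle Y,\cdot\rangle$ on its orbit, so $Z\in\mathcal R_\Omega$.

**Theorem 1.** *Suppose that $\Omega$ contains a transversal. If $(\phi,\tau)$ is well-posed on $\Omega$ and $\hat A$ solves (2.1), then*
$$\mathcal P_\Omega^\perp(\hat A)+\mathcal P_\Omega(A_0)\in\mathcal R_\Omega .$$
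*In particular, if $A_0$ is the limit of solutions of (2.1) along a sequence of well-posed pairs, then $A_0\in\mathcal R_\Omega$.*

In the latter case we say that *well-posed rules recover* $A_0$. The pairs may depend on $\Omega$ and on all of $A_0$. So the definition allows any number of reweighting steps, as well as exact knowledge of the rank and the singular values.

## 3 Comparison with nuclear norm minimization

It remains to decide whether $\mathcal R_\Omega$ contains many more low-rank matrices than NNM recovers.

The closest result that we know is due to Traonmilin, Gribonval and Vaiter [22]. They prove that the nuclear norm is optimal among coercive continuous convex regularizers, for criteria built from restricted isometry guarantees. They need no invariance assumption. However, they compare guarantees rather than recovery for a given operator, and an incomplete mask has no restricted isometry property. Celentano and Montanari [4] prove barriers for convex penalties in vector regression with Gaussian design.

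The phase transition of NNM itself has been studied for Gaussian measurements [7] and for a missing block [3]. Romanov and Gavish [20] report a much better transition for message passing with a different shrinkage rule and random measurements.

Our comparisons concern actual recovery and hold for an arbitrary deterministic mask. They do not require knowing where the transition is.

### 3.1 No-gain property

**Theorem 2.** *Let $(u_i)_{i\le r}$ and $(v_i)_{i\le r}$ be orthonormal families, and let $a_1>\dots>a_r>0$. Suppose that the $r$ matrices*
$$A^{(s)}=\sum_{i=1}^ra_i\,u_{i+s}v_{i+s}^\top\qquad(\text{indices modulo }r)$$
*all belong to $\mathcal R_\Omega$. Then each of them has smallest nuclear norm among its completions.*

The usual incoherence conditions do not involve the singular values. Hence, if well-posed rules recover all matrices of a given rank and incoherence from a mask containing a transversal, then all these matrices are already nuclear norm minimizers.

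### 3.2 The phase transition does not move

Theorem 2 does not settle the typical case. Where NNM fails, it only forces a failure for one matrix out of $r$.

Let $U=[u_1,\dots,u_n]$ and $V=[v_1,\dots,v_n]$ be independent Haar orthogonal matrices, and consider
$$A_0=\sum_{i=1}^ra_iu_iv_i^\top,\qquad a_1>\dots>a_r>0.\tag{3.1}$$
This is the random orthogonal model of [1]. It includes the products of Gaussian factors used in the experiments of [9]. Define two probabilities:

- $p_r(\Omega)$, the probability that NNM recovers *every* matrix of the form (3.1);
- $q_r(\Omega)$, the probability that *at least one* matrix of this form lies in $\mathcal R_\Omega$.

We have $p_r(\Omega)\le q_r(\Omega)$. Our main result reverses this inequality after a small shift of the rank.

**Theorem 3.** *There is a numerical constant $C_0$ with the following property. For every mask with $m\le n^2/2$ entries and all integers $1\le r\le R\le n$ such that*
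$$R-r\ \ge\ C_0\Big(\Big(\frac mn+\log^3n\Big)\log n\Big)^{3/4},$$
*we have*
$$q_R(\Omega)\le p_r(\Omega)+\frac1n .$$
*If $\Omega$ contains a transversal, the probability that well-posed rules recover a matrix of rank $R$ in model (3.1) is therefore at most $p_r(\Omega)+1/n$.*

To interpret the shift, take a uniformly random mask. In this model NNM recovers ranks up to $cm/(n\log n)$, provided that this number exceeds $\log n$. This follows from the incoherence estimates of [1] and the recent bounds of [10, 23]. The shift is negligible in comparison as soon as $m/(n\log^7n)\to\infty$.

In that whole range, for every fixed $\varepsilon>0$, if well-posed rules recover rank $R$ with probability $q$, then NNM recovers rank $\lfloor(1-\varepsilon)R\rfloor$ with probability at least $q-o(1)$. The same holds for the best orthogonally invariant norm.

*Remark 1.* Well-posedness cannot be dropped. Let $\Omega$ consist of the diagonal and the first $\lfloor n/100\rfloor$ rows and columns. Splitting $\mathcal P_\Omega(u_1v_1^\top)$ into these three parts bounds its nuclear norm by $\frac1{10}+\frac1{10}+\frac2\pi+o(1)<1$, in probability. So $p_1(\Omega)\to0$, and well-posed rules fail beyond rank $C(n\log n)^{3/4}$.

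On the other hand, for $r\le n/100$ the observed top-left block has rank $r$ almost surely, so the completion of rank $r$ is unique. By Proposition 1, suitable solutions of the WSST equation converge to it.

*Remark 2.* The proofs of Theorems 2 and 3 only use that $\mathcal P_\Omega$ is an orthogonal projection of rank $m$. They apply to arbitrary linear measurements.

*Remark 3.* The results concern exact recovery. They do not cover algorithms that select one solution among several, or weights attached to rows, columns or estimated singular vectors. We do not know whether the exponent $3/4$ is optimal. We have not computed $C_0$, so we make no numerical claim for $n=500$.

## 4 Proofs

### 4.1 Proofs for Section 2

For $Z=U\operatorname{diag}(z)V^\top$, put
$$y(z)=z-\frac{\phi(z)}{1+\tau},\qquad Y(Z)=U\operatorname{diag}(y(z))V^\top .$$
Note that $y_j(z)\ge\tau z_j/(1+\tau)$. The solutions of (2.1) are the matrices $A=Z-Y(Z)$, where $Z$ is a completion of $A_0$ satisfying
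$$\mathcal P_\Omega^\perp(Y(Z))=0.\tag{4.1}$$
Then $Z=\mathcal P_\Omega^\perp(A)+\mathcal P_\Omega(A_0)$, so distinct matrices $Z$ give distinct solutions.

If $\Omega$ contains a transversal, we permute rows and columns so that the diagonal is observed. Since $m<n+\binom n2$, two symmetric entries are both unobserved. We may assume that they are $(1,2)$ and $(2,1)$.

**Lemma 4.1.** *For such a mask, suppose that $z_i>z_j$ and $y_i(z)=y_j(z)$. Then (2.1) has two solutions for some $A_0$.*

*Proof.* Let
$$Z_\pm=\frac12\begin{pmatrix}z_i+z_j&\pm(z_i-z_j)\\ \pm(z_i-z_j)&z_i+z_j\end{pmatrix}\oplus\operatorname{diag}(z_l:l\ne i,j).$$
These matrices are distinct, agree on $\Omega$, and have singular values $z$. For their block-diagonal SVD, $Y(Z_\pm)=y_iI_2\oplus\operatorname{diag}(y_l:l\ne i,j)$ is diagonal. So both satisfy (4.1). ∎

We also need a standard perturbation formula (see [2]). Suppose that $z_1>\dots>z_n>0$, and write matrices in the singular bases of $Z$. The singular vectors are smooth near $Z$. If $\phi$ is continuous at $z$, expanding them to first order gives, for $a\ne b$ and $Y'=Y(Z+X)$,
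$$Y'_{ab}\pm Y'_{ba}=\frac{y_a\mp y_b}{z_a\mp z_b}\,(X_{ab}\pm X_{ba})+o(\|X\|_2).\tag{4.2}$$

#### 4.1.1 Proof of Proposition 1

*Point 1.* Put $t_j=\lambda/w_j$ and choose $i$ with $t_i<t_{i+1}$. Choose
$$y_1>\dots>y_i=y_{i+1}>\dots>y_n>0$$
with $y_i>t_i$ and $y_j\ne t_j$ for all $j$. Let $z_j=y_j+(y_j-t_j)_+/\tau$. Then $z$ is strictly decreasing and $y(z)=y$, so Lemma 4.1 gives two solutions $Z_\pm$ of (4.1).

The map $Y(\cdot)$ is smooth near $Z_\pm$. By (4.2), its differential $\Lambda$ is self-adjoint. Its eigenvalues are the quotients in (4.2) and the numbers $\partial y_j/\partial z_j\in\{1,\tau/(1+\tau)\}$. All lie in $[0,1]$, and exactly one vanishes. The corresponding eigenvector is $\operatorname{diag}(1,-1,0,\dots,0)$ in the original coordinates, which is not in $K$.

Thus $\mathcal P_\Omega^\perp\Lambda$ has its eigenvalues on $K$ in $(0,1]$. The iteration acts on the unobserved entries by
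$$X\mapsto X-\mathcal P_\Omega^\perp Y(\mathcal P_\Omega(A_0)+X),$$
so both solutions are attracting. By the implicit function theorem, this persists for nearby $A_0$.

*Point 2.* Let $\hat A$ minimize
$$f(A)=\tfrac12\|\mathcal P_\Omega(A-A_0)\|_2^2+\lambda\sum_{j\le r}\frac{\sigma_j(A)}{w_j}+\frac\tau2\|A\|_2^2$$
over matrices of rank at most $r$. It is then the only minimizer of $f(A)+\frac12\|\mathcal P_\Omega^\perp(A-\hat A)\|_2^2$ on this set. The latter function is $f$ with its first term replaced by $\frac12\|A-Z\|_2^2$, where $Z=\mathcal P_\Omega^\perp(\hat A)+\mathcal P_\Omega(A_0)$. By von Neumann's inequality it is minimized at $S_\phi(Z)/(1+\tau)$, as in [9, Proposition 2]. Hence $\hat A$ solves (2.1).

For $\tau=\lambda$ we have $f(\hat A)\le f(A_0)=\lambda(r+\|A_0\|_2^2/2)$. So $\hat A$ stays bounded as $\lambda\to0$. Every limit point is a completion of rank at most $r$, and therefore equals $A_0$. ∎

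#### 4.1.2 Proof of Theorem 1

It suffices to prove that
$$z_i>z_j\ \Longrightarrow\ y_i(z)\ge y_j(z).\tag{4.3}$$
Indeed, let $Z\ne0$ satisfy (4.1). Then $Y=Y(Z)$ is nonzero and supported on $\Omega$, and (4.3) gives $\langle Y,Z\rangle=\sum_j\sigma_j(Y)\sigma_j(Z)$. The case $Z=0$ is trivial. The statement about limits follows because $\mathcal R_\Omega$ is closed.

Suppose then that $z_i>z_j$ and $y_i(z)<y_j(z)$.

*Under (U1).* As $\tau$ increases to infinity, $y_i(z)-y_j(z)$ tends to $z_i-z_j>0$. It therefore vanishes at some $\tau'$, contrary to Lemma 4.1.

*Under (U2).* The continuous function $s\mapsto y_i(sz)-y_j(sz)$ is positive for small $s>0$ and negative at $s=1$. Lemma 4.1 again gives a contradiction.

*Under (U3).* By continuity we may assume that $z_1>\dots>z_n>0$. After a small change of $\tau$, we may also assume that $y_a\ne y_b$ and $y_az_a\ne y_bz_b$ for all $a\ne b$. This is possible because these differences are affine in $1/(1+\tau)$, with nonzero constant terms.

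Write $\phi=\nabla g$ and $\Psi(Z)=\frac12\|Z\|_2^2-g(\sigma(Z))/(1+\tau)$. The function $\Psi$ is continuous, and it is coercive because $g(z)\le g(0)+|z|_2^2/2$. Since $\phi$ takes values in $\mathcal D$, von Neumann's inequality gives, at every $Z$,
$$\Psi(Z+X)\le\Psi(Z)+\langle Y(Z),X\rangle+o(\|X\|_2).$$
Thus, for any data, a minimizer of $\Psi$ over the completions exists and satisfies (4.1).

Let $Z^0$ be diagonal with entries $z_i,z_j$ followed by the other $z_l$. Near $Z^0$, the function $\Psi$ is $C^1$ with gradient $Y(\cdot)$. The map $X\mapsto\mathcal P_\Omega^\perp Y(Z^0+X)$ on $K$ vanishes at $0$, and by (4.2) it is differentiable there.

Its differential splits over pairs $\{a,b\}$. If both entries of the pair are unobserved, the eigenvalues are the two quotients in (4.2). If only one is, the eigenvalue is their mean, $(y_az_a-y_bz_b)/(z_a^2-z_b^2)$. So the differential is invertible, and the entries $(1,2),(2,1)$ contribute a negative eigenvalue. In particular $\Psi(Z^0+X_0)<\Psi(Z^0)$ for some $X_0\in K$.

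The zero at $0$ has Brouwer degree $\pm1$. Hence every $A_0$ close enough to $Z^0$ has a completion near $Z^0$ that satisfies (4.1). Its value of $\Psi$ exceeds $\Psi(A_0+X_0)$, so it is not a minimizer. There are thus two solutions on an open set of data, contrary to (U3). ∎

### 4.2 Proofs for Section 3

Let $U,V$ be orthogonal matrices and $[n]=\{1,\dots,n\}$. For $I\subset[n]$, let $U_I,V_I$ consist of the columns indexed by $I$. For a matrix $H$, write
$$H_I=U_I^\top HV_I,\qquad h_i=u_i^\top Hv_i,\qquad E_I=U_IV_I^\top.$$
The quantities $\operatorname{tr}H_I$, $\|H_I\|_2$ and $\|H_{I^c}\|_1$ depend on $(U,V)$ only through $E_I$.

We often use that the nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks. For $A=\sum_{i\in I}a_iu_iv_i^\top$ with $a_i\ge0$, this gives
$$\|A-H\|_1\ge\|A\|_1-\operatorname{tr}H_I+\|H_{I^c}\|_1.\tag{4.4}$$
So NNM recovers all these matrices under the null space condition (see [18])
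$$\mathcal N(I):\qquad\operatorname{tr}H_I<\|H_{I^c}\|_1\quad\text{for all }H\in K\setminus\{0\}.$$
The same block inequality shows that $\mathcal N(I')$ implies $\mathcal N(I)$ when $I\subset I'$.

Now suppose that $\sum_{i\le R}a_iu_iv_i^\top\in\mathcal R_\Omega$, with $a_1>\dots>a_R>0$. Equality in von Neumann's inequality forces a simultaneous ordered SVD [12]. Hence there is a nonzero $Y\in K^\perp$ with
$$U^\top YV=\operatorname{diag}(y_1,\dots,y_R)\oplus W,\qquad y_1\ge\dots\ge y_R\ge\|W\|.$$
We call $Y$ a *certificate of order $R$*. It is also a certificate of every smaller order. Since $Y\perp K$,
$$\sum_{i\le R}y_ih_i\le y_R\|H_{[R]^c}\|_1\qquad\text{for all }H\in K.\tag{4.5}$$

Finally, let $y_1\ge\dots\ge y_q\ge y_{q+1}=0$ and $d_j=y_j-y_{j+1}$. Summation by parts and the Cauchy–Schwarz inequality give
$$\sum_iy_ih_i=\sum_jd_j\sum_{i\le j}h_i,\qquad\sum_jjd_j=\sum_iy_i,\qquad\sum_j\sqrt j\,d_j\le\sqrt{1+\log q}\;|y|_2.\tag{4.6}$$

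#### 4.2.1 Proof of Theorem 2

Complete the two families to orthonormal bases. If some $A^{(s)}$ is not a minimizer, then (4.4) provides $H\in K$ with $t:=\sum_{i\le r}h_i>\|H_{[r]^c}\|_1$.

We use the classical cyclic shift argument [21]. Start the sequence just after an index where the partial sums of $h_i-t/r$ are smallest. After this relabeling, $\sum_{i\le j}h_i\ge jt/r$ for every $j$. By assumption, this cyclic order has a certificate. Then (4.6) gives
$$\sum_{i\le r}y_ih_i\ge\frac tr\sum_{i\le r}y_i>y_r\|H_{[r]^c}\|_1,$$
which contradicts (4.5). ∎

#### 4.2.2 Probabilistic lemmas

From now on $U,V$ are independent and Haar distributed, and $n$ is larger than a numerical constant. Put
$$L=\log n,\qquad D=m/n+L^3.$$
The letters $c,C,C_1,\dots$ denote positive numerical constants. We use three standard facts.

- *Concentration* [16, Chapter 5]. Let $q\ge3$, and let $F$ be $\ell$-Lipschitz for the Frobenius distance on a connected component of $O(q)$ or $O(q)^2$. On that component, $\mathbb P(|F-\mathbb EF|\ge t)\le2e^{-cqt^2/\ell^2}$.
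- *Sudakov's inequality* [11]. A bounded subset $\mathcal Q$ of a Euclidean space has a $\rho$-net of cardinality at most $\exp(C\gamma^2/\rho^2)$. Here $\gamma=\mathbb E\sup_{Q\in\mathcal Q}\langle Q,G\rangle$, with $G$ standard Gaussian.
- *Random projections* [6, Lemma 2.2]. If $P$ is a uniformly random projection of rank $j$ in $\mathbb R^q$ and $x$ is a unit vector, then $\mathbb P(|Px|_2^2\le j/(2q))\le e^{-j/11}$.

Apply the last fact to the left singular vectors of a matrix $M$ with $q$ rows. By Markov's inequality, those that satisfy $|Px|_2^2\le j/(2q)$ carry at most half of $\|M\|_2^2$, except with probability $2e^{-j/11}$. Otherwise said, $\|PM\|_2^2\ge\frac j{4q}\|M\|_2^2$ outside an event of that probability. For a $q\times q$ matrix and two independent projections of rank $j$, we obtain
$$\mathbb P\Big(\|P_1MP_2\|_2\ge\frac j{4q}\|M\|_2\Big)\ge1-4e^{-j/11}.\tag{4.7}$$

**Lemma 4.2.** *Let $Q$ be a $q\times q$ matrix, $q\le n$, and let $O_1,O_2$ be independent Haar matrices in $O(q)$. Each of the following holds for all $j\le q$, with probability at least $1-Cn^{-3}$:*
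$$\sum_{i\le j}(O_1^\top QO_1)_{ii}\ge\frac{j\operatorname{tr}Q-16L\sqrt j\,\|Q\|_2}q,\tag{4.8}$$
$$\sum_{i\le j}(O_1^\top QO_2)_{ii}\ge-\frac{CL\sqrt j\,\|Q\|_2}q\qquad(q\ge3).\tag{4.9}$$

*Proof.* For (4.8), we may assume that $Q$ is symmetric and traceless with $\|Q\|_2=1$. Let $\mu_a$ be its eigenvalues. Let $G$ be a $q\times j$ standard Gaussian matrix and $P$ the projection onto its range. The left-hand side of (4.8) has the law of $\langle Q,P\rangle$.

Rotation invariance gives $\mathbb E[GG^\top\mid P]=qP$. For $s=1/(4\sqrt j)$, Jensen's inequality yields
$$\mathbb Ee^{-sq\langle Q,P\rangle}\le\mathbb Ee^{-s\langle Q,GG^\top\rangle}=\prod_a(1+2s\mu_a)^{-j/2}\le e^{2js^2}=e^{1/8}.$$
Here we used $-\frac12\log(1+2x)\le-x+2x^2$ for $|x|\le1/4$. So (4.8) fails for a given $j$ with probability at most $2n^{-4}$, and a union bound concludes.

For (4.9), note that $O=O_2O_1^\top$ is independent of $O_1$, and apply (4.8) to $QO$. The function $\operatorname{tr}(QO)$ has mean zero on each component of $O(q)$. By concentration it is at least $-C\sqrt{L/q}\,\|Q\|_2$ with probability $1-n^{-3}$. It remains to use $j/\sqrt q\le\sqrt j$. ∎

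The next lemma limits how large the leading singular values of a certificate can be.

**Lemma 4.3.** *With probability at least $1-n^{-2}$, every certificate of order $R$ satisfies $|y|_2\le C_1\sqrt D\,y_R$. In particular, if a certificate exists on this event, then $y_R>0$ and $R\le C_1^2D$.*

*Proof.* Put $p=m/n^2$ and $F(x)=\|\mathcal P_\Omega(U\operatorname{diag}(x)V^\top)\|_2$. On each component of $O(n)^2$, the entries of $U\operatorname{diag}(x)V^\top$ are centered and uncorrelated, with variance $|x|_2^2/n^2$. So $\mathbb EF(x)^2=p|x|_2^2$. Moreover, $F(x)$ is $\sqrt2\max_i|x_i|$-Lipschitz in $(U,V)$.

Let $f_j$ be the indicator vector of $[j]$ divided by $\sqrt j$. By concentration, with probability at least $1-n^{-2}$,
$$\big|F(x)-\sqrt p\,|x|_2\big|\le\varepsilon:=C\sqrt{L/n}\qquad\text{for all }x=f_j\pm f_l.$$
By polarization, the bilinear form associated with $F(x)^2-p|x|_2^2$ is at most $2\sqrt p\,\varepsilon+\varepsilon^2/2$ on each pair $(f_j,f_l)$. Since $y=\sum_j\sqrt j\,d_jf_j$, (4.6) gives
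$$F(y)^2\le p'|y|_2^2,\qquad p'=(\sqrt p+2L\varepsilon)^2\le\min(3/4,\ CD/n).$$
As $Y=\mathcal P_\Omega(Y)$,
$$|y|_2^2=\langle Y,U\operatorname{diag}(y,0)V^\top\rangle\le\|Y\|_2F(y)\le\big(|y|_2^2+ny_R^2\big)^{1/2}\sqrt{p'}\,|y|_2.$$
Therefore $|y|_2^2\le np'y_R^2/(1-p')\le CDy_R^2$. ∎

We will apply Lemma 4.2 to elements of $K$ that violate the null space condition. This requires a bound on their Frobenius norm, and a general mask comes with no isometry estimate to provide one. The following dichotomy replaces such an estimate. Its net argument follows the proof of the low-$M^*$ estimate [19].

**Lemma 4.4.** *Let $8\le k\le R\le n$ and $b=C_2(R/k)^{3/2}$. With probability at least $1-2e^{-cR/b^2}-4e^{-k/22}$, one of the following holds.*

*(i) Some $H\in K$ satisfies $\operatorname{tr}H_{[R]}\ge2$, $\|H_{[R]^c}\|_1\le1$ and $\|H_{[R]}\|_2\le b$.*

*(ii) Every $H\in K$ satisfies $\|H_{[R]}\|_2\le b\,\|H_{[R-k]^c}\|_1$.*

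*Proof.* Fix $U,V$, and then replace $U_{[R]},V_{[R]}$ by $U_{[R]}O_1,V_{[R]}O_2$, with $O_1,O_2$ independent Haar matrices in $O(R)$. It suffices to prove the bound over $O_1,O_2$. Before this rotation, define the compact set
$$\mathcal Q=\{H_{[R]}:H\in K,\ \|H_{[R]^c}\|_1\le1,\ \|H_{[R]}\|_2\le b\}$$
and the seminorm $N(M)=\max_{Q\in\mathcal Q}\langle Q,M\rangle$. After the rotation, (i) says that $N(O)\ge2$, where $O=O_1O_2^\top$.

*Case 1: $\mathbb EN(O)\ge4$.* Multiplication by a uniformly random reflection exchanges the two components of $O(R)$. The mean of such a reflection is $(1-2/R)I$. By Jensen's inequality, the mean of $N$ on each component is therefore at least $4(1-2/R)\ge3$. As $N$ is $b$-Lipschitz, (i) holds with probability at least $1-2e^{-cR/b^2}$.

*Case 2: $\mathbb EN(O)<4$.* Let $G$ be a standard Gaussian $R\times R$ matrix. Its singular bases can be taken Haar and independent of its singular values. Also, $\operatorname{diag}(\sigma(G))/\|G\|$ is a convex combination of diagonal sign matrices. This gives the usual comparison (see [14])
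$$\mathbb EN(G)\le\mathbb E\|G\|\cdot\mathbb EN(O)\le8\sqrt R.$$
By Sudakov's inequality, $\mathcal Q$ has a $\rho$-net with at most $e^{k/22}$ points, where $\rho=C_3\sqrt{R/k}\ge1$.

Let $P_1,P_2$ project onto the last $k$ columns of $O_1,O_2$. By (4.7), with probability at least $1-4e^{-k/22}$, every point $Q_0$ of the net satisfies $\|P_1Q_0P_2\|_2\ge\frac k{4R}\|Q_0\|_2$.

Suppose that (ii) fails on this event. After scaling, some $H\in K$ has $\|H_{[R]}\|_2=b$ and $\|H_{[R-k]^c}\|_1<1$. Its block $Q$ before rotation lies in $\mathcal Q$ and satisfies $\|P_1QP_2\|_2\le1$. Comparing $Q$ with a point of the net gives
$$\frac k{4R}(b-\rho)\le1+\rho.$$
Hence $b\le9\rho R/k$, which is false for $C_2=10C_3$. ∎

#### 4.2.3 Proof of Theorem 3

Let $k=\lceil C_*(DL)^{3/4}\rceil$, where $C_*$ is a large constant on which the other constants do not depend, and let $C_0=4C_*$. Since a certificate is also one of every smaller order, we may assume that $R=r+2k\le n$. Taking $C_*$ large then forces $n$ to be large.

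By Lemma 4.3, we may also assume that $R\le C_1^2D$. On the event of that lemma, we normalize certificates so that
$$y_R=1,\qquad|y|_2\le C_1\sqrt D.$$
Let $b$ be as in Lemma 4.4. Using $D\ge L^3$ and $R\le C_1^2D$, we get
$$\max\Big(\frac{L^{3/2}\sqrt D}k,\ \frac{bL^{3/2}\sqrt D}R,\ \frac{b^2L^3}k\Big)\le\frac C{C_*}.\tag{4.10}$$
In particular, the exceptional probability in Lemma 4.4 is at most $n^{-2}$.

For $0\le l\le k$, put
$$I_l=\{l+1,\dots,R-k\},\qquad J_l=[R]\setminus I_l.$$
Thus $|I_k|=r$ and $|J_l|\ge k$. We show that, outside an event of probability $Cn^{-2}$, the existence of a certificate of order $R$ implies $\mathcal N(I_k)$. Since $\mathbb P(\mathcal N(I_k))\le p_r(\Omega)$, this proves the inequality. The last assertion of the theorem then follows from Theorem 1.

All choices below are made from semialgebraic sets, so they can be made measurably. None of them depends on the certificate.

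*Step 1: alternative (i) excludes a certificate.* When (i) holds, choose its matrix $H$ as a function of $E_{[R]}$. Multiplying both $U_{[R]}$ and $V_{[R]}$ on the right by one Haar matrix preserves $E_{[R]}$ and the law of $(U,V)$. So (4.8) applies to $H_{[R]}$. By (4.6) and (4.10), every normalized certificate then satisfies
$$\sum_{i\le R}y_ih_i\ge\frac2R\sum_{i\le R}y_i-\frac{CbL^{3/2}\sqrt D}R>1.$$
This contradicts (4.5).

*Step 2: a family of violating directions.* For each $l$ such that $\mathcal N(I_l)$ fails, choose a nonzero $H=H^l\in K$ with $\operatorname{tr}H_{I_l}\ge\|H_{I_l^c}\|_1$, as a function of $E_{I_l}$. Write $I=I_l$ and $J=J_l$. Each of the following operations preserves $H$ and the law of $(U,V)$.

- Rotate $U_I,V_I$ by the same Haar matrix. This gives (4.8) for $H_I$.
- Rotate $U_J,V_J$ independently. This gives (4.9) for $H_J$.
- Rotate $U_{I^c},V_{I^c}$ independently. By (4.7), this gives
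$$\|H_J\|_2\ge\frac k{4n}\|H_{I^c}\|_2\ge n^{-2}\|H_{I^c}\|_1.\tag{4.11}$$

The third operation also shows that $H_{[R]}\ne0$ almost surely. Indeed, one of the four blocks of $U^\top HV$ for the partition $(I,I^c)$ is nonzero. It remains nonzero when $I^c$ is restricted to the random directions indexed by $J$.

A union bound over $l$ costs a probability of at most $Cn^{-2}$.

*Step 3: what each direction says about a certificate.* Suppose that (ii) holds, that $\mathcal N(I_k)$ fails, and that a normalized certificate exists. Since $I_k\subset I_l$, all the conditions $\mathcal N(I_l)$ fail. Fix $l$. By (ii),
$$0<\|H_{[R]}\|_2\le b\|H_{[R-k]^c}\|_1\le b\|H_{I^c}\|_1.$$
The estimates of Step 2 are homogeneous, so we may rescale to have $\|H_{I^c}\|_1=1$. Then $\operatorname{tr}H_I\ge1$ and $\|H_I\|_2\le b$. With $T=(16Lb)^2$, inequality (4.8) gives, for $1\le j\le|I|$,
$$\sum_{i=l+1}^{l+j}h_i\ge\frac{j-\sqrt{Tj}}{|I|}\ge\frac{j-T}{2|I|}.$$
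Put $x_i=y_i-1\ge0$ and $X_l=\sum_{i\in I_l}x_i$. Summation by parts yields
$$\sum_{i\in I}y_ih_i=\operatorname{tr}H_I+\sum_{i\in I}x_ih_i\ge1+\frac{X_l-Tx_{l+1}}{2|I|}.$$
On $J$, inequalities (4.9), (4.6) and (4.10) give
$$\sum_{i\in J}y_ih_i\ge-\frac{CL^{3/2}\sqrt D}k\|H_J\|_2\ge-\frac12\|H_J\|_2.$$
Finally, the block inequality gives
$$\|H_{[R]^c}\|_1\le1-\|H_J\|_1\le1-\|H_J\|_2.$$
Inserting these three bounds in (4.5), we obtain $X_l-Tx_{l+1}\le-|I|\,\|H_J\|_2$. By (4.11),
$$Tx_{l+1}\ge X_l+n^{-2}\qquad(0\le l\le k).\tag{4.12}$$

*Step 4: conclusion.* Since $X_{l+1}=X_l-x_{l+1}$, inequality (4.12) forces geometric decay:
$$X_{l+1}+n^{-2}\le(1-1/T)(X_l+n^{-2})\qquad(0\le l<k).$$
We have $X_k\ge0$ and $X_0+n^{-2}\le\sqrt R\,|y|_2+1\le n^2$. Hence $n^{-2}\le e^{-k/T}n^2$, that is,
$$k\le4TL=1024\,b^2L^3.$$
This contradicts (4.10) when $C_*$ is large enough. ∎
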